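\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\w}{\bm{w}}
\newcommand{\h}{\bm{h}}
\newcommand{\g}{\bm{g}}
\newcommand{\z}{\bm{z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tran}{{\sf T}}
\newcommand{\eqdef}{\:\overset{\Delta}{=}\:}
\newcommand{\Li}[1]{\mathcal{L}_{#1,i}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Convergence Proof for\\ Privatized Graph Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph federated learning trains a model over a network of servers, each with its own clients, and protects the exchanged messages with additive noise. Rizk, Vlaski and Sayed bounded the mean-square error of the network centroid and showed that only the network average of the noise is amplified by the inverse step-size. In this work, we give a short proof of their theorem. We apply one convexity inequality to one randomly chosen gradient evaluation. It leaves a negative term that absorbs the trajectory-dependent errors due to sampling, local steps and mixing, so the gradients never have to be estimated in terms of the model errors. The resulting bounds have explicit constants and imply the original ones.
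\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} learning \cite{mcmahan} lets a server train a model with clients that keep their data. In the graph federated variant \cite{GFL,RVS}, several servers each run a federation and average their models with their neighbours, and noise is added to the messages to conceal the data. The main result of Rizk, Vlaski and Sayed \cite[Theorem 1]{RVS} measures the price of this noise. For a small step-size $\mu$, the mean-square error (MSE) of the network centroid decays exponentially to a level in which the network average of the noise has weight $O(\mu^{-1})$, while the rest of the noise has weight $O(1)$. This explains the benefit of graph homomorphic perturbations \cite{VS}, whose network average is zero. The proof in \cite{RVS} has several layers. It splits each update into a true gradient, a gradient noise and an incremental noise, and imports moment bounds for the two noises from earlier work. It then proves a separate convergence theorem for the individual servers, inserts it into an unrolled recursion for their disagreement, and finally turns to the centroid.

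Most of these layers serve to bound the gradients along the trajectory, and we show that this task can be skipped. We choose one gradient evaluation of an iteration at random, and let $S$ be the mean-square difference between this gradient and the gradient of the same loss at the optimum. One convexity inequality contracts the centroid error and also leaves a term $-\mu S/\delta$, where $\delta$ is the smoothness constant. Sampling, local steps and mixing add only $O(\mu^2)$ to the coefficient of $S$. Thus, $S$ drops out without being estimated. The only outside result we use is a textbook inequality for smooth convex functions. The differential privacy theorem of \cite{RVS} is a separate statement, which we neither use nor treat.

Other works have analyzed related algorithms, and our tools come from them. The closest in technique is the analysis of random reshuffling on one machine by Mishchenko, Khaled and Richt\'arik \cite{MKR}. It uses the three-point identity \cite{CT} and keeps a Bregman term to absorb the deviation of the inner iterates; we borrow this idea. Comparing local gradients with the model at the start of a round is the perturbed strong convexity argument of \cite{scaffold}. Adding a small multiple of the disagreement to the centroid error is also standard; see \cite[Lemma 14]{ACS} for a recent instance. Our contribution is to make one absorption cover the clients, the epochs and the graph together. By comparison, the unified theory \cite{KLBJS} bounds the gradients through the suboptimality and the disagreement, and then resolves two mutually dependent recursions over windows of local steps. It does not include client sampling or link noise. Correlated privacy noise is treated in \cite{RVS23} and \cite{decor}, with one gradient step per round. The former again proves a network-wide MSE bound first, and the latter assumes bounded gradients. The contraction approach \cite{LM} is elementary, but its noisy contraction theorem sees only the total noise variance, and so does not separate the two weights above.

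\section{Graph Federated Architecture}

We recall the setting of \cite{RVS}. There are $P$ servers with $K$ agents each, linked by a combination matrix $A=[a_{pm}]$. Agent $k$ of server $p$ holds the data $\{x_{p,k,n}\}_{n=1}^{N_{p,k}}$. The goal is to find the minimizer $w^o\in\mathbb{R}^M$ of $J$, where:
\begin{equation}
J\eqdef\frac1P\sum_{p=1}^P J_p,\qquad
J_p\eqdef\frac1K\sum_{k=1}^K J_{p,k},\qquad
J_{p,k}(w)\eqdef\frac{1}{N_{p,k}}\sum_{n=1}^{N_{p,k}}Q_{p,k}(w;x_{p,k,n}).
\end{equation}
At iteration $i$, server $p$ selects a set $\Li{p}$ of $L$ agents. Each of them starts from $\w_{p,k,0}=\w_{p,i-1}$. In epoch $e=1,\ldots,E_{p,k}$, it draws a sample $\bm{x}_{p,k,e}$ and computes:
\begin{equation}\label{eq:local}
\h_{p,k,e}=\nabla Q_{p,k}(\w_{p,k,e-1};\bm{x}_{p,k,e}),\qquad
\w_{p,k,e}=\w_{p,k,e-1}-\frac{\mu}{E_{p,k}}\h_{p,k,e}.
\end{equation}
We omit the index $i$ from quantities that are internal to one iteration. The servers then aggregate and combine, with privacy noise $\g_{p,k,i}$ on the agent links and $\g_{pm,i}$ on the server links:
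\begin{equation}\label{eq:comb}
\bm{\psi}_{p,i}=\frac1L\sum_{k\in\Li{p}}\big(\w_{p,k,E_{p,k}}+\g_{p,k,i}\big),\qquad
\w_{p,i}=\sum_{m=1}^P a_{pm}\big(\bm{\psi}_{m,i}+\g_{pm,i}\big).
\end{equation}
We collect the gradients computed in unit $p$, and the noise that reaches server $p$, into:
\begin{equation}\label{eq:hz}
\h_p\eqdef\frac1L\sum_{k\in\Li{p}}\frac{1}{E_{p,k}}\sum_{e=1}^{E_{p,k}}\h_{p,k,e},\qquad
\z_{p,i}\eqdef\sum_{m=1}^P a_{pm}\Big(\g_{pm,i}+\frac1L\sum_{k\in\Li{m}}\g_{m,k,i}\Big).
\end{equation}
Thus, \eqref{eq:local}--\eqref{eq:comb} become:
\begin{equation}\label{eq:rec}
\w_{p,i}=\sum_{m=1}^P a_{pm}\big(\w_{m,i-1}-\mu\h_m\big)+\z_{p,i}.
\end{equation}
The network average of the noise is $\g_i\eqdef\frac1P\sum_p\z_{p,i}$, which is the same vector $\g_i$ as in \cite{RVS}.

\section{Performance Analysis}

In this section, we list the assumptions, establish the convergence theorem, and specialize it to graph homomorphic perturbations.

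\subsection{Modeling Conditions}

\begin{assumption}[\textbf{Combination matrix}]\label{ass:adj}
The matrix $A$ is symmetric and doubly stochastic, and the spectral radius $\iota_2$ of $A-\frac1P\mathbf{1}\mathbf{1}^\tran$ is less than one. We write $\gamma\eqdef1-\iota_2\in(0,1]$. \qed
\end{assumption}

\begin{assumption}[\textbf{Convexity and smoothness}]\label{ass:fct}
Each loss $Q_{p,k}(\cdot;x_{p,k,n})$ is convex with a $\delta$-Lipschitz gradient, and $J$ is $\nu$-strongly convex with $\nu>0$. In particular, $\nu\le\delta$. \qed
\end{assumption}

In \cite{RVS}, every $J_{p,k}$ is required to be $\nu$-strongly convex, with a minimizer within distance $\xi$ of $w^o$. We need neither condition. The next assumption spells out the model of randomness that underlies the analysis in \cite{RVS}.

\begin{assumption}[\textbf{Sampling and added noise}]\label{ass:rand}
The selections and samples of iteration $i$ are independent of the past. Each $\Li{p}$ is a uniformly chosen set of $L$ agents, and each $\bm{x}_{p,k,e}$ is uniform over its agent's data. The agents of a unit sample independently of one another and of $\Li{p}$. Given the past and all selections and samples of iteration $i$, each $\z_{p,i}$ has zero mean. The variance $\Ex\|\g_i\|^2=\Ex\|\g\|^2$ does not depend on $i$, and $\Ex\|\z_{p,i}\|^2\le\sigma_{g,p}^2$. The initial models have finite second moments. \qed
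\end{assumption}

The noise may be arbitrarily correlated across links. Its variances enter only through $\bar\sigma^2\eqdef\frac1P\sum_p\sigma_{g,p}^2$. If one prefers to charge each noise term to the unit that sends it, Jensen's inequality in \eqref{eq:hz} shows that this costs at most a factor of two in $\bar\sigma^2$. Since the gradients are Lipschitz, all iterates have finite second moments by induction, so every expectation below is finite.

\subsection{Network Centroid Convergence}

We denote the centroid, its MSE and the network disagreement by:
\begin{equation}
\w_{c,i}\eqdef\frac1P\sum_{p=1}^P\w_{p,i},\qquad
C_i\eqdef\Ex\|\w_{c,i}-w^o\|^2,\qquad
D_i\eqdef\frac1P\sum_{p=1}^P\Ex\|\w_{p,i}-\w_{c,i}\|^2,
\end{equation}
and we measure the gradients at the optimum by:
\begin{equation}
G_{p,k}^2\eqdef\frac{1}{N_{p,k}}\sum_{n=1}^{N_{p,k}}\|\nabla Q_{p,k}(w^o;x_{p,k,n})\|^2,\qquad
G^2\eqdef\frac{1}{PK}\sum_{p,k}G_{p,k}^2 .
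\end{equation}
In this notation, \cite[Theorem 1]{RVS} states that for sufficiently small $\mu$ the convergence is exponentially fast, with:
\begin{align}
C_i&\le\lambda_cC_{i-1}+\mu^2\sigma_s^2+O(\mu^2)\xi^2+O(\mu^3)\sigma_q^2+\Ex\|\g_i\|^2+O(\mu)D_{i-1},\label{eq:src1}\\
\limsup_{i\to\infty}C_i&\le\frac{\mu^2\sigma_s^2+O(\mu^2)\xi^2+O(\mu^3)\sigma_q^2+\Ex\|\g\|^2}{1-\lambda_c}+\sum_{p=1}^PO(1)\sigma_{g,p}^2+O(\mu).\label{eq:src2}
\end{align}
Here $\lambda_c=\sqrt{1-2\nu\mu+\delta^2\mu^2}+\beta_s^2\mu^2+O(\mu^2)\in(0,1)$, and:
\begin{equation}\label{eq:srcconst}
\beta_s^2=\frac{12\delta^2}{L}\Big(1+\frac{1}{PK}\sum_{p,k}\frac{1}{E_{p,k}}\Big),\qquad
\sigma_s^2=\frac{1}{LPK}\sum_{p,k}\Big(3+\frac{12}{E_{p,k}}\Big)G_{p,k}^2\ \ge\ \frac{3G^2}{L}.
\end{equation}
The nonnegative terms in $\xi^2$ and $\sigma_q^2$ account for the local steps. We will prove both bounds without them.

Fix an iteration $i$. Using fresh randomness, we \emph{tag} one of its gradient evaluations: we choose a server $\bm{p}$, then an agent $\bm{k}\in\mathcal{L}_{\bm{p},i}$, then one of that agent's epochs $\bm{e}$, each uniformly. The tagged loss, point and gradients are:
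\begin{equation}
\bm{Q}\eqdef Q_{\bm{p},\bm{k}}(\cdot\,;\bm{x}_{\bm{p},\bm{k},\bm{e}}),\qquad
\bm{u}\eqdef\w_{\bm{p},\bm{k},\bm{e}-1},\qquad
\h\eqdef\nabla\bm{Q}(\bm{u}),\qquad
\h^o\eqdef\nabla\bm{Q}(w^o),
\end{equation}
and the quantity that will drop out is:
\begin{equation}
S_i\eqdef\Ex\|\h-\h^o\|^2 .
\end{equation}
The function $\bm{Q}$ is the loss of a uniform sample of a uniform agent, and it is independent of the past. Thus, $\Ex\|\h^o\|^2=G^2$ and:
\begin{equation}\label{eq:unbiased}
\Ex\big[\bm{Q}(\w_{c,i-1})-\bm{Q}(w^o)\big]=\Ex J(\w_{c,i-1})-J(w^o)\ge\frac{\nu}{2}C_{i-1}.
\end{equation}
Averaging $\h$ over the tag gives $\h_c\eqdef\frac1P\sum_p\h_p$. Likewise, averaging $\h^o$ gives $\h_c^o\eqdef\frac1P\sum_p\h_p^o$, where $\h_p^o$ is $\h_p$ with every gradient evaluated at $w^o$. Jensen's inequality therefore yields:
\begin{equation}\label{eq:jensen}
\Ex\|\h_c-\h_c^o\|^2\le S_i,\qquad
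\frac1P\sum_{p=1}^P\Ex\|\h_p\|^2\le\Ex\|\h\|^2\le2(G^2+S_i).
\end{equation}
We will apply the following inequality to the tagged loss.

\begin{lemma}[\textbf{Three-point inequality}]\label{lem:three}
If $Q$ is convex on $\mathbb{R}^M$ with a $\delta$-Lipschitz gradient, then for all $u$ and $w$:
\begin{equation}
2\nabla Q(u)^\tran(w-w^o)\ge2\big(Q(w)-Q(w^o)\big)-\delta\|u-w\|^2+\frac1\delta\|\nabla Q(u)-\nabla Q(w^o)\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
By \cite[Theorem 2.1.5]{nesterov}, every such $Q$ satisfies, for all $u$ and $v$:
\[
\frac{1}{2\delta}\|\nabla Q(v)-\nabla Q(u)\|^2\le Q(v)-Q(u)-\nabla Q(u)^\tran(v-u)\le\frac\delta2\|v-u\|^2 .
\]
Take the lower bound at $v=w^o$ and the upper bound at $v=w$, and subtract.
\end{proof}

The factor $1/L$ in $\sigma_s^2$ comes from the usual variance bound for sampling without replacement, which we need only at the fixed point $w^o$.

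\begin{lemma}[\textbf{Sampling error at the optimum}]\label{lem:var}
It holds that $\Ex\|\h_c^o\|^2\le G^2/L$.
\end{lemma}
\begin{proof}
Fix $p$, and let all $K$ agents draw their samples, whether selected or not. The vectors:
\[
\bm{y}_k\eqdef\frac{1}{E_{p,k}}\sum_{e=1}^{E_{p,k}}\nabla Q_{p,k}(w^o;\bm{x}_{p,k,e})-\nabla J_p(w^o)
\]
are independent and $\sum_k\Ex\bm{y}_k=0$. Hence $\sum_{k\ne\ell}\Ex\,\bm{y}_k^\tran\bm{y}_\ell=-\sum_k\|\Ex\bm{y}_k\|^2\le0$. Each agent is selected with probability $L/K$, and all pairs are equally likely to be selected, so:
\[
\Ex\|\h_p^o-\nabla J_p(w^o)\|^2
\le\frac{1}{LK}\sum_k\Ex\|\bm{y}_k\|^2
\le\frac{1}{LK}\sum_k\Ex\|\bm{y}_k+\nabla J_p(w^o)\|^2
\le\frac{1}{LK}\sum_kG_{p,k}^2 .
\]
The last two steps use $\sum_k\Ex\bm{y}_k=0$ and Jensen's inequality. Since $\sum_p\nabla J_p(w^o)=0$, Jensen's inequality over $p$ gives the claim.
\end{proof}

Next, we express the network disagreement in terms of the same quantity $S_i$. One step of the recursion is enough.

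\begin{lemma}[\textbf{Network disagreement}]\label{lem:dis}
For every $\mu>0$ and $i\ge1$:
\begin{equation}\label{eq:dis}
D_i\le(1-\gamma)D_{i-1}+\frac{2\mu^2}{\gamma}(G^2+S_i)+\bar\sigma^2 .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:dis}.
\end{proof}

Neither the centroid error nor the individual errors appear in \eqref{eq:dis}. The last term of Lemma \ref{lem:three} will absorb $S_i$, and this gives the main result.

\begin{theorem}[\textbf{Centroid MSE convergence}]\label{thm:main}
Let Assumptions \ref{ass:adj}--\ref{ass:rand} hold, and let $0<\mu\le\gamma/(5\delta)$. Then, for every $i\ge1$:
\begin{align}
C_i&\le(1-\nu\mu)C_{i-1}+\Big(\frac2L+4\delta\mu\Big)\mu^2G^2+\Ex\|\g_i\|^2+2\delta\mu D_{i-1},\label{eq:main1}\\
C_i&\le(1-\nu\mu)^i(C_0+D_0)+\frac{2\mu^2G^2/L+\Ex\|\g\|^2}{\nu\mu}+\frac{4\delta}{\nu\gamma}\bar\sigma^2+\frac{12\delta G^2}{\nu\gamma^2}\mu^2 .\label{eq:main2}
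\end{align}
In particular, \eqref{eq:src1} and \eqref{eq:src2} hold for all sufficiently small $\mu$, even with the terms in $\xi^2$ and $\sigma_q^2$ deleted and with $O(\mu^2)$ in place of the final $O(\mu)$ in \eqref{eq:src2}.
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

Thus, the steady-state error is at most $O(\mu)G^2+O(\mu^{-1})\Ex\|\g\|^2+O(1)\bar\sigma^2$. The constants in \eqref{eq:main1}--\eqref{eq:main2} and the step-size range do not depend on the numbers of epochs $E_{p,k}$.

\subsection{Graph Homomorphic Perturbations}

We now specialize to the scheme of \cite{VS,RVS}, which requires $a_{pp}>0$. The agents of each unit use masks that sum to zero, so $\sum_{k\in\Li{p}}\g_{p,k,i}=0$. Each server draws a fresh vector $\g_{p,i}$ with independent zero-mean Laplace entries of variance $\sigma_g^2$, independently of everything else, and sets:
\begin{equation}\label{eq:ghp}
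\g_{mp,i}=\g_{p,i}\quad(m\ne p),\qquad
\g_{pp,i}=-\frac{1-a_{pp}}{a_{pp}}\,\g_{p,i}.
\end{equation}
This removes the $O(\mu^{-1})$ term, and we recover \cite[Corollary 1]{RVS}.

\begin{corollary}[\textbf{Centroid MSE under graph homomorphic perturbations}]
Under the conditions of Theorem \ref{thm:main} and with the scheme above, all conclusions of that theorem hold with $\g_i=0$, and:
\begin{equation}
\limsup_{i\to\infty}C_i\le\frac{2G^2}{\nu L}\mu+\frac{12\delta G^2}{\nu\gamma^2}\mu^2+\frac{8\delta M}{\nu\gamma}\sigma_g^2 .
\end{equation}
\end{corollary}
\begin{proof}
Substituting \eqref{eq:ghp} into \eqref{eq:hz} gives $\z_{p,i}=\sum_ma_{pm}\g_{m,i}-\g_{p,i}$. These vectors sum to zero over $p$, and:
\[
\Ex\|\z_{p,i}\|^2=\Big((1-a_{pp})^2+\sum_{m\ne p}a_{pm}^2\Big)M\sigma_g^2\le2M\sigma_g^2 .
\]
Now apply \eqref{eq:main2} with $\bar\sigma^2=2M\sigma_g^2$.
\end{proof}

\section{Conclusion}

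We gave a short proof of the centroid convergence theorem of \cite{RVS}, with explicit constants and weaker assumptions on the local risks. The proof adds a one-step bound for the disagreement to a one-step bound for the centroid, and the only unknown gradient term receives a negative coefficient. This removes the need for a gradient noise bound along the trajectory, a recursion over the local epochs, and a preliminary convergence theorem for the individual servers.

\appendices

\section{Proof of Lemma \ref{lem:dis}}\label{app:dis}

Let $\bm{W}_i$, $\bm{H}$ and $\bm{Z}_i$ be the $P\times M$ matrices with rows $\w_{p,i}^\tran$, $\h_p^\tran$ and $\z_{p,i}^\tran$. Let $\Pi\eqdef I-\frac1P\mathbf{1}\mathbf{1}^\tran$, so that $D_i=\frac1P\Ex\|\Pi\bm{W}_i\|_F^2$. The matrix $B\eqdef A-\frac1P\mathbf{1}\mathbf{1}^\tran$ has spectral norm $1-\gamma$, and $\Pi A=B=B\Pi$. Hence \eqref{eq:rec} gives:
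\[
\Pi\bm{W}_i=B\,\Pi\bm{W}_{i-1}-\mu B\bm{H}+\Pi\bm{Z}_i .
\]
By Assumption \ref{ass:rand}, the last term is orthogonal in mean square to the other two. The triangle inequality in mean square, together with \eqref{eq:jensen}, and then convexity of the square yield:
\[
D_i\le\Big((1-\gamma)\sqrt{D_{i-1}}+\mu\sqrt{2(G^2+S_i)}\Big)^2+\bar\sigma^2
\le(1-\gamma)D_{i-1}+\frac{2\mu^2}{\gamma}(G^2+S_i)+\bar\sigma^2 ,
\]
which is \eqref{eq:dis}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Averaging \eqref{eq:rec} over $p$ gives $\w_{c,i}=\w_{c,i-1}-\mu\h_c+\g_i$. The noise has zero conditional mean, and $\h_c$ is the average of $\h$ over the tag. Therefore:
\begin{align}
C_i&=C_{i-1}-2\mu\,\Ex\,\h^\tran(\w_{c,i-1}-w^o)+\mu^2\Ex\|\h_c\|^2+\Ex\|\g_i\|^2\notag\\
&\le(1-\nu\mu)C_{i-1}-\frac\mu\delta S_i+\delta\mu\,\Ex\|\bm{u}-\w_{c,i-1}\|^2+\mu^2\Ex\|\h_c\|^2+\Ex\|\g_i\|^2,\label{eq:expand}
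\end{align}
where we applied Lemma \ref{lem:three} to each realization of $\bm{Q}$, $\bm{u}$ and $w=\w_{c,i-1}$, and then used \eqref{eq:unbiased}.

By \eqref{eq:local}, every local iterate satisfies $\|\w_{p,k,e-1}-\w_{p,i-1}\|\le\frac{\mu}{E_{p,k}}\sum_{j=1}^{E_{p,k}}\|\h_{p,k,j}\|$. Jensen's inequality turns this into $\Ex\|\bm{u}-\w_{\bm{p},i-1}\|^2\le\mu^2\Ex\|\h\|^2$. Also, $\Ex\|\w_{\bm{p},i-1}-\w_{c,i-1}\|^2=D_{i-1}$. Using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ with \eqref{eq:jensen} and Lemma \ref{lem:var}, we get:
\[
\Ex\|\bm{u}-\w_{c,i-1}\|^2\le2D_{i-1}+4\mu^2(G^2+S_i),\qquad
\Ex\|\h_c\|^2\le\frac{2G^2}{L}+2S_i .
\]
Substituting into \eqref{eq:expand} gives:
\begin{equation}\label{eq:cent}
C_i\le(1-\nu\mu)C_{i-1}+\Big(\frac2L+4\delta\mu\Big)\mu^2G^2+\Ex\|\g_i\|^2+2\delta\mu D_{i-1}-\frac\mu\delta\big(1-2\delta\mu-4\delta^2\mu^2\big)S_i .
\end{equation}
Since $\delta\mu\le1/5$, the last term is nonpositive. This proves \eqref{eq:main1}.

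Next, let $\theta\eqdef4\delta\mu/\gamma<1$, and add $\theta$ times \eqref{eq:dis} to \eqref{eq:cent}. Since $\nu\mu\le\delta\mu\le\gamma/5$, the coefficient of $D_{i-1}$ in the sum is:
\[
2\delta\mu+\theta(1-\gamma)=\theta\Big(1-\frac\gamma2\Big)\le\theta(1-\nu\mu),
\]
and the coefficient of $S_i$ is:
\[
-\frac\mu\delta\Big(1-2\delta\mu-4\delta^2\mu^2-\frac{8\delta^2\mu^2}{\gamma^2}\Big)\le-\frac\mu\delta\Big(1-\frac25-\frac4{25}-\frac8{25}\Big)<0 .
\]
Dropping $S_i$ and using $\gamma\le1$, we obtain:
\[
C_i+\theta D_i\le(1-\nu\mu)(C_{i-1}+\theta D_{i-1})+\frac{2\mu^2G^2}{L}+\Ex\|\g\|^2+\theta\bar\sigma^2+\frac{12\delta\mu^3G^2}{\gamma^2}.
\]
Iterating, with $\sum_{j\ge0}(1-\nu\mu)^j=1/(\nu\mu)$, proves \eqref{eq:main2}.

Finally, we compare constants with \eqref{eq:src1}--\eqref{eq:src2}. Take the $O(\mu^2)$ term in $\lambda_c$ to be zero; any nonnegative choice works equally well. Then $\lambda_c\ge1-\nu\mu>0$ because $\delta\ge\nu$, and $\lambda_c=1-\nu\mu+O(\mu^2)<1$ for small $\mu$. In particular, $1/(\nu\mu)\le1/(1-\lambda_c)$. Moreover, \eqref{eq:srcconst} gives $(2/L+4\delta\mu)G^2\le\sigma_s^2$ once $\mu\le1/(4\delta L)$. Thus, \eqref{eq:main1} implies \eqref{eq:src1}, and letting $i\to\infty$ in \eqref{eq:main2} gives \eqref{eq:src2}, both in the stronger form stated. \qed

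\end{document}
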